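\documentclass[journal,final]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{definition}{\bf Definition}
\renewcommand\qedsymbol{$\blacksquare$}

\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Identifiability of dynamic networks: a short proof of the theorem on dources and dinks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mapurunga, Gevers and Bazanella determined which nodes of a linear dynamic network must be excited, and which must be measured, in every experiment that makes the network generically identifiable. For a known graph without self-loops or isolated nodes, with an independent unknown transfer function on each edge, the former are exactly the sources and dources, and the latter are exactly the sinks and dinks. We give a short, self-contained proof. With all nodes measured, the only ambiguity left by not exciting one node is that multiples of its equation can be added to the equations of the network. Such an addition fits the graph precisely when the node is a source or a dource. This observation yields both necessity and sufficiency, with no block partition, rank computation or path counting. It also shows that the conclusions hold, not just generically, but for every well-posed stable network whose edges all carry nonzero transfer functions.
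\end{abstract}

\section{Introduction}\label{sec:intro}

This note concerns the choice of the nodes to be excited and measured when a dynamic network is to be identified. In the framework of \cite{VDHB13}, the nodes of a directed graph carry signals and its edges carry transfer functions, called modules, which form the network matrix $G$. An experiment reveals a submatrix of $T=(I-G)^{-1}$, and one asks whether this submatrix determines $G$.

When every node is measured, or every node is excited, the answer is given by rank conditions on $T$ \cite{WVD18,HGB19}, which generically amount to the existence of vertex-disjoint paths \cite{HGB19}. Networks in which both excitation and measurement are partial were first treated in \cite{BGH19}. It was shown there that sources need an excitation, that sinks need a measurement, and that every node needs at least one of the two. Further necessary conditions were obtained in \cite{CSLV23}. A test for generic local identifiability was given in \cite{LH20}; this property has recently been shown to be weaker than the global one considered here \cite{Han26}.

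Mapurunga, Gevers and Bazanella found two more types of nodes that leave the experimenter no choice, and named them \emph{dources} and \emph{dinks}. After treating acyclic graphs in \cite{MGB22}, they proved the general result in \cite{MGB24}: a node is excited in every identifying experiment if and only if it is a source or a dource, and it is measured in every such experiment if and only if it is a sink or a dink.\footnote{Theorem numbers, and our comments on the proofs of \cite{MGB24}, refer to its arXiv version.} Their proof of necessity splits the nodes into four groups, finds a rank defect in a block of $T$, and takes the remaining conditions from \cite{BGH19}. Their proof of sufficiency uses a second partition, the invertibility of a principal submatrix of $T$, and a row exchange for each out-neighbor of the node. One could also start from the path criterion of \cite{HGB19}, but that criterion rests on a theorem relating generic ranks to disjoint paths.

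The proof given here needs none of these tools, because it looks at a row of $I-G$ instead of at submatrices of $T$. The equation of an unexcited node $d$ contains no input, so a multiple of it can be added to the equation of another node $o$ without changing any signal. The new equation respects the graph when $d$ and all its in-neighbors have an edge to $o$, and this is the definition of a dource. Conversely, if everything else is excited and all nodes are measured, no other ambiguity exists.

The theorems are those of \cite{MGB24} and \cite{BGH19}, and the ingredients are classical. Linear combination of equations is the basis of identification theory for simultaneous equations in econometrics \cite{KRL50}. For dynamic networks, premultiplication of $I-G$ is studied in \cite[Sec.~3.1]{WLEV20}. The first step of our Lemma~\ref{lem:key} is the transpose of a computation in \cite[Lemma~5.1]{HGB19}, and the rescaling of a hidden node is a standard device. Our contribution is the observation that a dource is exactly a node whose equation fits inside that of another node, together with the proof that results from it. No result from the literature is used in the proofs.

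Section~\ref{sec:defs} fixes the setting and contains the one lemma that we need. The necessary conditions are proved in Section~\ref{sec:nec}, and their converse in Section~\ref{sec:suf}. Section~\ref{sec:examples} applies the argument to the two examples of \cite{MGB24}, and Section~\ref{sec:conc} concludes.

\section{Definitions, Notations and Preliminaries}\label{sec:defs}

Fix a directed graph on the nodes $\cW=\{1,\dots,n\}$, without self-loops or isolated nodes.\footnote{An isolated node is a source and a sink but touches no module, so it needs neither excitation nor measurement. Such nodes must therefore be excluded, as they tacitly are in \cite{MGB24}.} The network is described by
\begin{equation}\label{eq:net}
w=Gw+Br,\qquad y=Cw,
\end{equation}
where $G$ is an $n\times n$ matrix of real rational functions of $z$. We use the following notations.
\begin{itemize}
\item $e_j$ is the $j$-th unit column vector.
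\item $\cB$ is the set of excited nodes; the columns of $B$ are the $e_j$ with $j\in\cB$.
\item $\cC$ is the set of measured nodes; the rows of $C$ are the $e_j^\top$ with $j\in\cC$.
\item $\cN_j^-$ is the set of in-neighbors of node $j$.
\item $\cF$ and $\cS$ are the sets of sources (no incoming edge) and of sinks (no outgoing edge).
\item $T=(I-G)^{-1}$, and likewise $\tilde T=(I-\tilde G)^{-1}$.
\end{itemize}
The pair $(\cB,\cC)$ is called an \emph{excitation and measurement pattern} (EMP). The experiment provides the matrix $CTB$.

\begin{definition}[\cite{MGB24}]\label{def:dd}
A node $d$ is a \textbf{dource} if it has an out-neighbor $o$ that receives an edge from every in-neighbor of $d$. It is a \textbf{dink} if it has an in-neighbor that sends an edge to every out-neighbor of $d$.\footnote{The same $o$ must serve for all in-neighbors. This is the sense in which the definition is used in the proofs of \cite{MGB24}.}
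\end{definition}

As no node is isolated, every source is vacuously a dource and every sink is vacuously a dink. Thus $d$ is a source or a dource if and only if
\begin{equation}\label{eq:fit}
\{d\}\cup\cN_d^-\subseteq\cN_o^-\quad\text{for some node } o.
\end{equation}

\medskip
\noindent{\bf Assumptions on the network matrix}\\
The matrix $G$ is \emph{consistent} with the graph if $G_{ij}=0$ whenever $j\notin\cN_i^-$. It is \emph{admissible} if, in addition,
\begin{itemize}
\item its entries are proper;
\item $T$ exists and is proper and stable;
\item the principal minors of $T(\infty)$ are nonzero.\footnote{This is the usual well-posedness condition. The word ``principal'' is missing in \cite{MGB24} but is needed, since the row of $T$ belonging to a source is a unit vector.}
\end{itemize}
It is \emph{nondegenerate} if it is admissible and no edge carries the zero module.

\begin{definition}\label{def:valid}
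An admissible $G$ is \textbf{identifiable} from an EMP if no admissible $\tilde G\neq G$ satisfies $C\tilde TB=CTB$. The EMP is \textbf{valid}, or the network is \textbf{generically identifiable}, if in every rational parametrization consistent with the graph the admissible matrices that are not identifiable correspond to a parameter set of measure zero.
\end{definition}

The parametrizations are those of \cite{HGB19}. Each module is a gain, times a fixed delay, times a ratio of monic polynomials of a fixed common degree; the gains and coefficients are independent real parameters. Genericity enters our proofs only through two remarks.
\begin{itemize}
\item[(a)] If every nondegenerate $G$ is identifiable, the EMP is valid. Indeed, a module vanishes only when its gain does.
\item[(b)] If no nondegenerate $G$ is identifiable, the EMP is not valid. Indeed, take the modules to be static gains. Small nonzero gains make $T$ a constant matrix close to $I$, so they form an open set of nondegenerate matrices.
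\end{itemize}

We shall also use \emph{duality}. Since $(CTB)^\top=B^\top(I-G^\top)^{-1}C^\top$, replacing $G$ by $G^\top$ and exchanging $\cB$ with $\cC$ preserves admissibility, nondegeneracy and identifiability. This operation reverses all edges, so it exchanges sources with sinks and dources with dinks.

Finally, we denote row $d$ of $I-G$ by
\begin{equation}\label{eq:row}
a_d=e_d^\top(I-G).
\end{equation}
Its entry in position $d$ is $1$. It vanishes outside $\{d\}\cup\cN_d^-$, which is the set that appears in \eqref{eq:fit}, and if $G$ is nondegenerate then it is nonzero at every position of this set.

\begin{lemma}\label{lem:key}
Let $I-G$ and $I-\tilde G$ be invertible. Then $T$ and $\tilde T$ agree outside column $d$ if and only if
\begin{equation}\label{eq:rankone}
\tilde G-G=u\,a_d
\end{equation}
for some column vector $u$ of rational functions.
\end{lemma}
\begin{proof}
We have $\tilde T-T=\tilde T(\tilde G-G)T$, and $\tilde T$ is invertible. Hence $\tilde T-T$ vanishes outside column $d$ if and only if $(\tilde G-G)T$ does, that is, if and only if $(\tilde G-G)T=u\,e_d^\top$ for some $u$. Multiplying on the right by $I-G$ turns this into \eqref{eq:rankone}.
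\end{proof}

\section{Dources must be excited and dinks measured}\label{sec:nec}

We begin with Theorem~III.1 of \cite{MGB24}, including the parts that it inherits from \cite{BGH19}.

\begin{theorem}\label{thm:nec}
In the setting of Section~\ref{sec:defs}, every valid EMP has the following properties:
\begin{enumerate}
\item $\cB$ and $\cC$ are nonempty;
\item $\cB$ contains every source and every dource;
\item $\cC$ contains every sink and every dink;
\item $\cB\cup\cC=\cW$.
\end{enumerate}
If one of them fails, then no nondegenerate $G$ is identifiable.
\end{theorem}
\begin{proof}
By (b), it suffices to prove the last assertion. Let $G$ be nondegenerate.

Suppose that 2) fails at a node $d$. Take $o$ as in \eqref{eq:fit} and, for a real $\lambda\neq0$, put
\begin{equation}\label{eq:pert}
\tilde G=G+\lambda\,e_o\,a_d .
\end{equation}
This matrix differs from $G$, has proper entries, and is consistent with the graph by \eqref{eq:fit}. Since $I-\tilde G=(I-\lambda e_oe_d^\top)(I-G)$ and $o\neq d$, we get
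\begin{equation}\label{eq:Tpert}
\tilde T=T\,(I+\lambda\,e_oe_d^\top).
\end{equation}
So $\tilde T$ is proper and stable, and for small $\lambda$ the principal minors of $\tilde T(\infty)$ remain nonzero. Thus $\tilde G$ is admissible. As $d$ is not excited, $e_d^\top B=0$, and \eqref{eq:Tpert} gives $C\tilde TB=CTB$. The case where 3) fails follows by duality.

For 1) and 4), pick a node $d$ and double its signal: with $D=I+e_de_d^\top$, put $\tilde G=DGD^{-1}$. Then $\tilde T=DTD^{-1}$ has the same principal minors as $T$, and $\tilde G$ is admissible. The modules entering $d$ are doubled and those leaving it are halved, so $\tilde G\neq G$ because $d$ is not isolated. If 4) fails, choose $d\notin\cB\cup\cC$; then $CD=C$ and $D^{-1}B=B$, whence $C\tilde TB=CTB$. If 1) fails, both of these matrices are empty, and any $d$ will do.
\end{proof}

For small $\lambda$, the matrices $\tilde G$ constructed above are themselves nondegenerate. The theorem therefore remains true if every module is known in advance to be nonzero.

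\section{No other node needs to be excited}\label{sec:suf}

We now prove Theorem~IV.1 of \cite{MGB24}. The point is that, by Lemma~\ref{lem:key}, perturbations of the kind \eqref{eq:pert} are the only ones to be ruled out.

\begin{theorem}\label{thm:suf}
In the setting of Section~\ref{sec:defs}, a node $d$ is measured but not excited in some valid EMP if and only if it is neither a source nor a dource. In that case, every nondegenerate $G$ is identifiable from $\cB=\cW\setminus\{d\}$, $\cC=\cW$.
\end{theorem}
\begin{proof}
The ``only if'' part is contained in Theorem~\ref{thm:nec}. By (a), it remains to prove the last assertion. Let $G$ be nondegenerate, and let an admissible $\tilde G\neq G$ give the same data for this EMP. By Lemma~\ref{lem:key}, $\tilde G-G=u\,a_d$ with $u_o\neq0$ for some node $o$. Row $o$ of $\tilde G-G$ is then nonzero at every position of $\{d\}\cup\cN_d^-$. But this row vanishes outside $\cN_o^-$, since both matrices are consistent with the graph. Hence \eqref{eq:fit} holds, and $d$ is a source or a dource.
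\end{proof}

The corresponding statement for measurements is Theorem~IV.2 of \cite{MGB24}.\footnote{Its statement there has ``source'' in place of ``dink'', a misprint, as the discussion that follows it shows.}

\begin{theorem}\label{thm:dual}
In the setting of Section~\ref{sec:defs}, a node $d$ is excited but not measured in some valid EMP if and only if it is neither a sink nor a dink. In that case, every nondegenerate $G$ is identifiable from $\cB=\cW$, $\cC=\cW\setminus\{d\}$.
\end{theorem}
\begin{proof}
The ``only if'' part is again in Theorem~\ref{thm:nec}. The last assertion is dual to that of Theorem~\ref{thm:suf}, and (a) gives validity.
\end{proof}

The EMP in Theorem~\ref{thm:suf} can be reduced at no cost. If $i$ is a source or $j$ is a sink, then $T_{ij}=\delta_{ij}$ for every admissible $G$, so this entry need not be observed. Consequently,
\begin{equation}\label{eq:trim}
\cB=\cW\setminus(\cS\cup\{d\}),\qquad \cC=\cW\setminus\cF
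\end{equation}
is also valid whenever $d$ is neither a source nor a dource.

\section{Dources seen through the node equations}\label{sec:examples}

The two five-node networks of \cite[Sec.~V]{MGB24} show how the argument works. In neither case do we have to invert $I-G$.

\subsection{Example A}
The edges are $3\to1$, $4\to1$, $1\to2$, $3\to2$, $4\to2$ and $1\to5$. Node $1$ satisfies \eqref{eq:fit} with $o=2$. If it is not excited, its equation reads
\[
w_1-G_{13}w_3-G_{14}w_4=0 .
\]
The three signals in this relation all enter node $2$. That node therefore receives the same total input if $(G_{21},G_{23},G_{24})$ is replaced by
\begin{equation}\label{eq:exA}
(G_{21}+\lambda,\;G_{23}-\lambda G_{13},\;G_{24}-\lambda G_{14}),
\end{equation}
which is \eqref{eq:pert}.

Now delete the edge $4\to2$, so that node $1$ ceases to be a dource. If $G_{14}\neq0$, the substitution \eqref{eq:exA} would put a nonzero module on the missing edge, and it is no longer allowed. If $G_{14}=0$, it is allowed again. Nondegeneracy can thus not be dropped from the last assertion of Theorem~\ref{thm:suf}.

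\subsection{Example B}
Add the edge $2\to3$ to the original graph of Example~A, which creates two loops. The equations of nodes $1$ and $2$ are unaffected, so \eqref{eq:exA} still shows that node $1$ must be excited.

For node $3$ we now have $a_3=[\,0\;\;{-G_{32}}\;\;1\;\;0\;\;0\,]$. No node receives an edge from both $2$ and $3$, so no nonzero multiple of $a_3$ fits in a row of $G$ when $G_{32}\neq0$. Node $3$ can therefore be left unexcited. Formula \eqref{eq:trim} gives the valid EMP $\cB=\{1,2,4\}$, $\cC=\{1,2,3,5\}$, which is the one found in \cite{MGB24} by computing $T$ and solving four linear systems.

\section{Conclusion}\label{sec:conc}

In a graph without self-loops or isolated nodes, a node is a source or a dource exactly when its row of $I-G$ fits, as a pattern of nonzero entries, inside some row of $G$. When all nodes are measured, adding multiples of that row is also the only change to $G$ that goes unnoticed if this node alone is unexcited. These two facts characterize the nodes that must always be excited, and their transposes characterize those that must always be measured. The argument shows, moreover, that the only exceptional networks are among those in which some edge carries the zero module.

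\end{document}
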